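\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\oR}{{\mathbb R}}
\newcommand{\oN}{{\mathbb N}}
\newcommand{\oF}{{\mathbb F}}
\newcommand{\oE}{{\mathbb E}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\cT}{{\mathcal T}}
\newcommand{\uf}{\underline{f}}
\newcommand{\of}{\overline{f}}
\newcommand{\up}{\underline{p}}
\newcommand{\op}{\overline{p}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{Regular grids and P\'olya's theorem give optimal relaxations\\ for fixed-degree polynomial optimization over the simplex}
\author{Claude}
\date{Autonomous unpublished manuscript}
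\maketitle

\begin{abstract}
We study the minimization of a form of fixed degree $d$ in $n$ variables over the standard simplex. Regular grids give upper bounds for the minimum and P\'olya's theorem gives lower bounds. At level $r$, both are linear programs of size $O(n^r)$. For all $r\ge d\ge2$ we determine their worst-case errors relative to the range of function values. We then show that neither error can be reduced, by any fixed amount, with a semidefinite program of size $o((n/\log n)^{r+1})$ or a linear program of size $o(n^{r+1})$. This determines, up to logarithmic factors, the least size of a semidefinite relaxation of prescribed accuracy. For lower bounds with relative error $\eps<1$, this size is $n^{\lceil 1/\eps\rceil+1}$ in the quadratic case and $n^{\lceil 4/\eps\rceil+2}$ in the cubic case. No complexity assumption is used.
\end{abstract}

\section{Introduction and preliminaries}\label{secintro}

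Let $f$ be a form of degree $d$ in $n$ variables, and let
$$\Delta_n:=\Big\{x\in\oR^n_+:\sum_{i=1}^n x_i=1\Big\},\qquad \uf:=\min_{x\in\Delta_n}f(x),\qquad \of:=\max_{x\in\Delta_n}f(x).$$
Computing $\uf$ is NP-hard already for $d=2$, by the theorem of Motzkin and Straus \cite{MS65}. For fixed $d$ there is a polynomial time approximation scheme \cite{BK02,KLP06}. It rests on two elementary bounds for $\uf$, which cost $O(n^r)$ operations and have error $O(1/r)(\of-\uf)$, uniformly in $n$. Sun \cite{Sun13} analyzes the difference of these two bounds and asks whether his estimate in the cubic case is tight.

Semidefinite hierarchies \cite{Las01,Par00} can converge much faster when $f$ is fixed. Slot \cite{Slo22} proves the rate $O(1/r^2)$ on the simplex, and the rate $O(1/r^4)$ is announced in \cite{B26}, with constants that depend on $n$ and $f$. It is therefore natural to ask whether some semidefinite program gives a better approximation scheme than the two elementary bounds. In this paper we show that none does, in any degree and at any level $r\ge d$. To improve on the guarantee of level $r$ at all, a semidefinite program must be essentially as large as the linear program of level $r+1$.

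\subsubsection*{Notation}
We write $[n]:=\{1,\dots,n\}$ and $I(n,r):=\{\alpha\in\oN^n:\sum_i\alpha_i=r\}$. The space of real forms of degree $d$ in $n$ variables is $\cH_{n,d}$, and $\cH_{n,d}^*$ is its dual. We set $\sigma:=\sum_ix_i$, $x^T:=\prod_{i\in T}x_i$, $k^{\underline j}:=k(k-1)\cdots(k-j+1)$ and $\alpha^{\underline\beta}:=\prod_i\alpha_i^{\underline{\beta_i}}$. The standard unit vectors are $e_i$, and $\omega(G)$ is the clique number of a graph $G$. Expectations over finite sets are uniform unless stated otherwise.

Let $\cP_d$ be the space of real univariate polynomials of degree at most $d-1$. It has the basis
$$\phi_j(t):=(1-t)(1-2t)\cdots(1-(j-1)t),\qquad j\in[d],$$
where $\phi_1=1$. Note that $\phi_j(1/k)=k^{\underline j}/k^j$. For $p\in\cP_d$ we put
$$\up_r:=\min_{k\in[r]}p(1/k),\qquad \op_r:=\max_{k\in[r]}p(1/k),$$
and $\up_\infty$, $\op_\infty$ denote the infimum and the supremum over all integers $k\ge1$.

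\subsubsection*{The grid bound and the P\'olya bound}
Let $f_{\Delta(n,r)}$ be the minimum of $f$ on the grid $\Delta(n,r):=\{\alpha/r:\alpha\in I(n,r)\}$. Following Yildirim \cite{Yil12}, we also use the monotone version
$$f_{\Delta(n,\le r)}:=\min_{k\in[r]}f_{\Delta(n,k)}.$$
For $r\ge d$, let $f_{\min}^{(r-d)}$ be the largest $\lambda$ for which $\sigma^{r-d}(f-\lambda\sigma^d)$ has no negative coefficient. Then $f_{\min}^{(r-d)}\le\uf\le f_{\Delta(n,\le r)}\le f_{\Delta(n,r)}$. For $f=\sum_\beta f_\beta x^\beta$ one has (see \cite{PR01} and \cite[Lemma 1]{Sun13})
\begin{equation}\label{polya}
f_{\min}^{(r-d)}=\min_{\alpha\in I(n,r)}\sum_{\beta\in I(n,d)}f_\beta\frac{\alpha^{\underline\beta}}{r^{\underline d}}.
\end{equation}

\subsubsection*{Bounds from semidefinite programs}
Every nonempty convex set $C\subseteq\cH_{n,d}^*$ gives an estimate $f_C:=\inf_{y\in C}y(f)$ for $\uf$. Given $a,b\ge0$, we call $C$ an \emph{$(a,b)$-approximation} if
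\begin{equation}\label{approx}
\uf-a(\of-\uf)\ \le\ f_C\ \le\ \uf+b(\of-\uf)\qquad\text{for all } f\in\cH_{n,d}.
\end{equation}
Thus an $(\eps,0)$-approximation gives a lower bound with relative error $\eps$, and a $(0,\eps)$-approximation gives an upper bound with relative error $\eps$.

The \emph{semidefinite size} of $C$ is the least $N$ such that $C$ is an affine image of a set
$$\Big\{u: A_0+\sum_ju_jA_j\succeq0\Big\},$$
where the $A_j$ are real symmetric matrices of order $N$. The \emph{linear size} is defined in the same way with diagonal matrices. This is the usual model of extended formulations \cite{GPT13,Yan91}. The feasible region does not depend on $f$, but it is otherwise arbitrary: it need not be symmetric, efficiently constructible, or related to sums of squares. A polytope with $N$ vertices has linear size at most $N$. Hence $f_{\min}^{(r-d)}$ and $f_{\Delta(n,\le r)}$ both come from sets of linear size $O(n^r)$.

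\subsubsection*{From forms to univariate polynomials and back}
Two simple constructions connect $\cH_{n,d}$ with $\cP_d$. The first one uses sampling with and without replacement, as in \cite{KLS13,KLS14}. That such averages are polynomials in the inverse sample size is also the idea behind Zhandry's analysis of small-range distributions \cite{Zha12}.

\begin{lemma}\label{lemsample}
Let $r\ge d$. There are linear maps $f\mapsto p_{f,\alpha}$ from $\cH_{n,d}$ to $\cP_d$, for $\alpha\in I(n,r)$, with the following properties.
\begin{itemize}
\item[(i)] We have $f_{\Delta(n,k)}\le p_{f,\alpha}(1/k)\le\of$ for $k\in[r]$, and $f_{\min}^{(r-d)}=\min_\alpha p_{f,\alpha}(0)$.
\item[(ii)] For $x\in\Delta_n$, the convex combination $p:=\sum_\alpha\frac{r!}{\alpha!}x^\alpha p_{f,\alpha}$ satisfies $p(0)=f(x)$, and $f_{\Delta(n,k)}\le p(1/k)\le\of$ for all $k\ge1$.
\end{itemize}
\end{lemma}

\begin{proof}
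Let $F$ be the symmetric $d$-linear form with $f(x)=F(x,\dots,x)$. Let $i_1,i_2,\dots$ be an exchangeable random sequence in $[n]$ of length at least $d$, and put $X_k:=(e_{i_1}+\dots+e_{i_k})/k\in\Delta(n,k)$. Then
$$f(X_k)=k^{-d}\sum_{u:[d]\to[k]}F(e_{i_{u(1)}},\dots,e_{i_{u(d)}}).$$
The expectation of a summand depends only on the partition $\Pi$ of $[d]$ into the level sets of $u$; call it $F_\Pi$. A partition with $j$ blocks occurs $k^{\underline j}$ times. Hence $\oE f(X_k)=p(1/k)$, where
$$p(t):=\sum_\Pi F_\Pi\, t^{d-|\Pi|}\phi_{|\Pi|}(t)\in\cP_d,\qquad p(0)=\oE F(e_{i_1},\dots,e_{i_d}).$$
Define $p_{f,\alpha}$ by letting $i_1,\dots,i_r$ be a random ordering of the multiset with $\alpha_i$ copies of $i$. Then $p_{f,\alpha}(0)$ is the sum in (\ref{polya}), and (i) follows. For (ii), take an infinite sequence of independent indices with distribution $x$. Its first $r$ terms have counts $\alpha$ with probability $\frac{r!}{\alpha!}x^\alpha$, and given $\alpha$ their order is uniformly random.
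\end{proof}

In the other direction, let $p=\sum_{j=1}^dc_j\phi_j\in\cP_d$ and let $G$ be a graph on $[n]$. We define the \emph{clique form}
\begin{equation}\label{cliqueform}
f_{p,G}:=\sum_{j=1}^d c_j\,j!\,\sigma^{d-j}\sum_{\substack{T\text{ clique of }G\\ |T|=j}}x^T\ \in\cH_{n,d}.
\end{equation}
Its range is given by the classical symmetrization argument of \cite{Bol76,MS65}.

\begin{lemma}\label{lemclique}
For $f=f_{p,G}$ one has $\uf=\up_{\omega(G)}$ and $\of=\op_{\omega(G)}$.
\end{lemma}

\begin{proof}
At the uniform distribution on a clique of size $k$, the value of $f$ is $p(1/k)$. Now let $x$ be a minimizer with smallest support, and let $i\ne j$ lie in its support. Vary $x_i,x_j$ while keeping their sum and all other coordinates fixed. If $i,j$ are not adjacent, then $f$ is affine on this segment, so an endpoint is a minimizer with smaller support. Hence the support is a clique. By symmetry, $f$ then equals $A+Bx_ix_j$ on the segment. Minimality of the support forces $B<0$, and thus $x_i=x_j$. This proves the formula for $\uf$. For $\of$, replace $p$ by $-p$.
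\end{proof}

\subsubsection*{Contribution of the paper}
Our main result reduces the existence of small approximations to an inequality for univariate polynomials.

\begin{theorem}\label{thmmain}
Fix $r\ge d\ge2$ and $a,b\ge0$, and consider the inequality
\begin{equation}\label{star}
\up_r-p(0)\ \le\ a\,(\op_r-\up_r)+b\,(\op_\infty-\up_\infty).
\end{equation}
\begin{itemize}
\item[(i)] If (\ref{star}) holds for all $p\in\cP_d$, then for every $n$ some polytope with at most $\binom{n+r-1}{r}$ vertices is an $(a,b)$-approximation.
\item[(ii)] If (\ref{star}) fails for some $p\in\cP_d$, then there is $c>0$ such that, for all large $n$, every $(a,b)$-approximation has
\begin{equation}\label{size}
\text{semidefinite size}\ \ge c\Big(\frac{n}{\log n}\Big)^{r+1}\quad\text{and}\quad\text{linear size}\ \ge c\,n^{r+1}.
\end{equation}
This remains true if (\ref{approx}) is only required on the linear span of the forms $f_{p,G}$, with $G$ ranging over the graphs on $[n]$.
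\end{itemize}
\end{theorem}

The cases $b=0$ and $a=0$ lead to the constants
$$\eps_{d,r}:=\sup_p\frac{\up_r-p(0)}{\op_r-\up_r},\qquad \gamma_{d,r}:=\sup_p\frac{\up_r-p(0)}{\op_\infty-\up_\infty},$$
where $p$ runs over the nonconstant polynomials in $\cP_d$. Clearly $0<\gamma_{d,r}\le\eps_{d,r}$. Theorem \ref{thmgap} gives a finite formula for $\eps_{d,r}$, which shows that $\eps_{d,r}=O(1/r)$.

\begin{corollary}\label{cormain}
Let $r\ge d\ge2$. Every $f\in\cH_{n,d}$ satisfies
$$\uf-f_{\min}^{(r-d)}\le\eps_{d,r}(\of-\uf),\qquad f_{\Delta(n,\le r)}-\uf\le\gamma_{d,r}(\of-\uf).$$
Conversely, the bounds (\ref{size}) hold for all $(\eps,0)$-approximations with fixed $\eps<\eps_{d,r}$, and for all $(0,\eps)$-approximations with fixed $\eps<\gamma_{d,r}$.
\end{corollary}

\begin{proof}
For $p=p_{f,\alpha}$, Lemma \ref{lemsample}(i) gives $\uf-p(0)\le\up_r-p(0)\le\eps_{d,r}(\of-\uf)$. For the polynomial $p$ of Lemma \ref{lemsample}(ii) at a minimizer $x$, we get $f_{\Delta(n,\le r)}-\uf\le\up_r-p(0)\le\gamma_{d,r}(\of-\uf)$. The converse is Theorem \ref{thmmain}(ii).
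\end{proof}

In particular, let $0<\eps<\eps_{d,d}$ and let $r$ be the first level with $\eps_{d,r}\le\eps$. Applying the corollary at levels $r$ and $r-1$, we find that the least linear size of an $(\eps,0)$-approximation is $\Theta(n^r)$. The least semidefinite size lies between $\Omega((n/\log n)^r)$ and $O(n^r)$. The same holds for upper bounds, with $\gamma_{d,r}$ in place of $\eps_{d,r}$.

The papers \cite{BK02,KLP06,KLS13,KLS14,Sun13,Yil12} estimate the errors of these particular hierarchies. The closest work on arbitrary relaxations concerns constraint satisfaction. There, the Sherali--Adams hierarchy is optimal among linear programs \cite{CLRS16} and the sum-of-squares hierarchy is optimal among semidefinite programs \cite{LRS15}, up to a polynomial change in size. Specifically, for a function on the Boolean cube with sum-of-squares degree $2r+2$, Lee, Raghavendra and Steurer \cite[Theorem 1.8]{LRS15} place the positive semidefinite rank of its pattern matrix between $\Omega((n/\log n)^{r/2})$ and $O(n^{r+1})$. Kothari and Lin \cite{KL26} greatly improve the lower bound when the degree grows with $n$, but they also lose a constant factor in the exponent.

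Theorem \ref{thmmain} allows no such loss, and it compares semidefinite programs with a \emph{linear} hierarchy. Its proof has two main ingredients. The first is a construction of graphs with clique number at most $r$ in which sums of squares of degree $2r$ cannot rule out arbitrarily large approximate cliques (Proposition \ref{propgraph}). The second is a version of the theorem of \cite{LRS15} with the exact exponent $r+1$ (Proposition \ref{proplift}).

\subsubsection*{Structure}
Sections \ref{secdeg2}, \ref{secdeg3} and \ref{secsf} apply Theorem \ref{thmmain} to quadratic, cubic and square-free forms, and Section \ref{secdeg3} also answers Sun's question. In Section \ref{secgen} we prove Theorem \ref{thmmain} from the two propositions. These are proved in Sections \ref{secgraph} and \ref{seclift}.

\section{The quadratic case}\label{secdeg2}

For quadratic forms, the whole trade-off between size and accuracy is explicit.

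\begin{theorem}\label{thmqua}
Let $d=2$ and $a,b\ge0$ with $0<a+2b<1$, and put $r:=\lceil(1+a)/(a+b)\rceil$. The least linear size of an $(a,b)$-approximation is $\Theta(n^r)$, and the least semidefinite size lies between $\Omega((n/\log n)^r)$ and $O(n^r)$.
\end{theorem}

\begin{proof}
Inequality (\ref{star}) is unchanged if we add a constant to $p$ or multiply $p$ by a positive number. So only $p=\pm t$ need to be checked. For $p=-t$ its left side is negative. For $p=t$, at level $k$, it reads $1\le a(k-1)+bk$. This holds for $k=r$ and fails for $k=r-1$, and $r\ge3$ because $a+2b<1$. Now apply Theorem \ref{thmmain} at these two levels.
\end{proof}

The same computation gives $\eps_{2,r}=1/(r-1)$ and $\gamma_{2,r}=1/r$. These are the constants in the known estimates \cite[Theorem 3.2]{KLP06}
$$\uf-f_{\min}^{(r-2)}\le\frac{\of-\uf}{r-1},\qquad f_{\Delta(n,r)}-\uf\le\frac{\of-\uf}{r}.$$
The form $\sum_ix_i^2$ shows that these estimates cannot be improved for the two hierarchies; see \cite[Section 2]{Sun13}. By Theorem \ref{thmqua}, they cannot be improved by changing the relaxation either.

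\begin{example}
Consider the linear functionals $y$ on the polynomials of degree at most $2r$ that vanish on multiples of $\sigma-1$ and satisfy
$$y(1)=1,\qquad y(x^\beta g^2)\ge0\quad\text{whenever }|\beta|+\deg g\le r.$$
These constraints include those of $f_{\min}^{(r-2)}$, of Parrilo's bound with multiplier $\sigma^{r-2}$ \cite{Par00}, and of Lasserre's relaxation of order $r$ \cite{Las01}. They form a semidefinite program of size $O(n^r)$. So, as $n\to\infty$, its worst-case relative error on quadratic forms tends to $1/(r-1)$. This is already achieved by the linear constraints with $g=1$.
\end{example}

\section{The cubic case}\label{secdeg3}

For cubic forms we obtain the following values.

\begin{theorem}\label{thmcub}
For $r\ge3$ one has $\eps_{3,r}=\frac4{r-2}$ and $\gamma_{3,r}=\frac4{r+2}$. Hence, up to logarithmic factors, the least semidefinite size is $n^{\lceil4/\eps\rceil+2}$ for an $(\eps,0)$-approximation with $0<\eps<4$, and $n^{\lceil4/\eps\rceil-2}$ for a $(0,\eps)$-approximation with $0<\eps<4/5$. Moreover, every $f\in\cH_{n,3}$ satisfies
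\begin{equation}\label{cubgap}
f_{\Delta(n,r)}-f_{\min}^{(r-3)}\le\frac4{r-2}(\of-\uf).
\end{equation}
\end{theorem}

\begin{proof}
For $p\in\cP_3$, interpolation gives
$$p(0)=\frac{p(1)}{r-1}-\frac{4\,p(1/2)}{r-2}+\frac{r^2\,p(1/r)}{(r-1)(r-2)}.$$
Shift $p$ so that $\up_r=0$. Since the last coefficient exceeds $1$, we get
\begin{equation}\label{cubp}
-p(0)\le p(1/r)-p(0)\le\frac4{r-2}\,p(1/2)\le\frac4{r-2}(\op_r-\up_r).
\end{equation}
The inequality $-p(0)\le\frac4{r-2}p(1/2)$ also yields
$$-p(0)\le\frac4{r+2}\big(p(1/2)-p(0)\big)\le\frac4{r+2}(\op_\infty-\up_\infty).$$
All these inequalities are equalities for $p=(1-t)(rt-1)$. This gives the two constants, and the sizes follow from Corollary \ref{cormain}. Finally, (\ref{cubgap}) follows from Lemma \ref{lemsample}(i) and the bound on $p(1/r)-p(0)$ in (\ref{cubp}).
\end{proof}

Sun \cite[Section 3]{Sun13} proves (\ref{cubgap}) with the constant $\frac{4r}{(r-1)(r-2)}$ and leaves its tightness open. By (\ref{cubgap}), that constant is not tight for any $r$. The next example shows that ours is tight for every $r$.

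\begin{example}
Let $n=r$ and
$$f=\sum_{i<j}x_ix_j(x_i+x_j)-\frac6{r-2}\sum_{i<j<k}x_ix_jx_k.$$
This is the clique form of the complete graph for $p=(1-t)(rt-1)/(r-2)$. By Lemma \ref{lemclique}, $\uf=0$ and $\of=1/4$. Taking $\alpha=(1,\dots,1)$ in (\ref{polya}) gives $f_{\min}^{(r-3)}\le-1/(r-2)$, so equality holds in (\ref{cubgap}).
\end{example}

\section{The square-free case}\label{secsf}

For square-free forms $f=\sum_{|T|=d}f_Tx^T$, Sun \cite[Section 4]{Sun13} shows that
$$f_{\Delta(n,r)}-f_{\min}^{(r-d)}\le\Big(\frac{r^d}{r^{\underline d}}-1\Big)(\of-\uf).$$
On this subclass, too, no small semidefinite program gives a better lower bound.

\begin{theorem}\label{thmsf}
Fix $r\ge d\ge2$ and $0\le\eps<r^d/r^{\underline d}-1$. The bounds (\ref{size}) hold for every set $C$ such that $\uf-\eps(\of-\uf)\le f_C\le\uf$ for all square-free $f\in\cH_{n,d}$.
\end{theorem}

\begin{proof}
Take $p=-\phi_d$. Then all the forms $f_{p,G}$ are square-free. We have $p(0)=-1$, $\op_r=0$ and $\up_r=-r^{\underline d}/r^d$. So (\ref{star}) fails for $(a,b)=(\eps,0)$, and Theorem \ref{thmmain}(ii) applies.
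\end{proof}

\section{The general case}\label{secgen}

We now state the tools for the proof of Theorem \ref{thmmain}. The first is the standard factorization lemma \cite{GPT13,Yan91}.

\begin{lemma}\label{lemfact}
If $C$ has semidefinite size $N$, then there are matrices $A(y)\succeq0$ $(y\in C)$ of a common order at most $N+1$ with the following property. Every affine function that is nonnegative on $C$ has the form $y\mapsto\Tr(A(y)B)$ on $C$, for some $B\succeq0$. If $C$ has linear size $N$, the same holds with diagonal matrices.
\end{lemma}

\begin{proof}
Let $C$ be an affine image of $U=\{u:L(u)\succeq0\}$, and restrict $u$ to the affine hull of $U$. The kernel of $L$ at a relative interior point of $U$ lies in the kernel of every $L(u)$. After deleting this common kernel, the matrix inequality is strictly feasible. By semidefinite duality, an affine function that is nonnegative on $U$ then equals $\Tr(L(u)B')+\beta$ with $B'\succeq0$ and $\beta\ge0$. So we can take $A(y):=L(u)\oplus1$, where $u\in U$ is any preimage of $y$. In the linear case, use Farkas' lemma.
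\end{proof}

Let $V$ be a finite set. A function on $V^K$ has \emph{degree at most $r$} if it is a sum of functions that each depend on at most $r$ coordinates. A linear functional $\nu$ on the functions $V^K\to\oR$ is \emph{$r$-positive} if $\nu(1)=1$ and $\nu(g^2)\ge0$ for all $g$ of degree at most $r$. Its \emph{density} is the function $D$ with $\nu(g)=\oE_zD(z)g(z)$ for all $g$; it may take negative values. If $V$ is the vertex set of a graph and $T\subseteq[K]$, we let $\chi_T(z)$ be $1$ if the vertices $z_j$ $(j\in T)$ are pairwise adjacent, and $0$ otherwise.

\begin{proposition}\label{propgraph}
Let $K>r\ge2$ and $0<\delta<1$. There are a finite graph $G$ with vertex set $V$ and $\omega(G)\le r$, and an $r$-positive functional $\nu$ on $V^K$, such that $|\nu(\chi_T)-1|\le\delta$ for all $T\subseteq[K]$ with $|T|\le r$.
\end{proposition}

In the next statement, $S$ runs over the $K$-element subsets of $[n]$ and $\pi$ over the maps $[n]\to V$. We write $\pi_S\in V^K$ for the values of $\pi$ at the elements of $S$, taken in increasing order.

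\begin{proposition}\label{proplift}
Let $D$ be the density of an $r$-positive functional on $V^K$, and let $\delta>0$. There is a constant $c_0$, independent of $n$ and $s$, with the following property. If $n\ge K$ and $M(S,\pi)=\Tr(A_SB_\pi)\le1$ for all $S,\pi$, where $A_S,B_\pi\succeq0$ have order $s$, then
$$\oE_{S,\pi}\,D(\pi_S)M(S,\pi)\ \ge\ -2\delta\,\oE_{S,\pi}M(S,\pi)-c_0\,s\Big(\frac{\log 2s}{n}\Big)^{r+1}.$$
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thmmain}]
(i) By (\ref{star}), the superlinear function on the left below is at most the sublinear function on the right. So the Hahn--Banach sandwich theorem gives a linear functional $\Lambda$ on $\cP_d$ with
$$\up_r-a(\op_r-\up_r)\ \le\ \Lambda(p)\ \le\ p(0)+b(\op_\infty-\up_\infty)\qquad(p\in\cP_d).$$
Let $C$ be the convex hull of the functionals $f\mapsto\Lambda(p_{f,\alpha})$, $\alpha\in I(n,r)$. Lemma \ref{lemsample}(i) gives $f_C\ge\uf-a(\of-\uf)$. If $p$ is the convex combination of Lemma \ref{lemsample}(ii) at a minimizer of $f$, then $f_C\le\Lambda(p)\le\uf+b(\of-\uf)$.

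\medskip
(ii) Let $p=\sum_jc_j\phi_j$ violate (\ref{star}); in particular $p$ is not constant. Suppose that $C$ satisfies (\ref{approx}) on the span $\mathcal F$ of the forms $f_{p,G}$. Applying (\ref{approx}) to $\pm f$ gives
\begin{equation}\label{twosided}
\uf-a(\of-\uf)\le y(f)\le\of+a(\of-\uf)\qquad(y\in C,\ f\in\mathcal F).
\end{equation}
Define $\lambda$ and $\eta>0$ by
$$\lambda:=\up_r-a(\op_r-\up_r),\qquad 4\eta:=\lambda-p(0)-b(\op_\infty-\up_\infty).$$
Choose $K>r$ with $p(1/K)\le p(0)+\eta$, and $\delta\in(0,1)$ with $(1+2a)\delta\sum_j|c_j|\le\eta$. Take $G$ and $\nu$ from Proposition \ref{propgraph}. We may add isolated vertices to $G$, letting $\nu$ act on a function through its restriction to the old tuples. This preserves all the stated properties, as well as the total variation $\oE|D|$ of $\nu$. We may thus assume that the fraction of non-isolated vertices is at most $\delta/\oE|D|$. None of these choices depends on $n$ or $C$.

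\emph{Points of $C$.} For a $K$-element set $S\subseteq[n]$, let $f_S$ be the clique form of $p$ for the graph whose edges are the pairs inside $S$. By Lemma \ref{lemclique} and (\ref{approx}),
$$(f_S)_C\le p(1/K)+b(\op_\infty-\up_\infty)\le\lambda-3\eta.$$
Choose $y_S\in C$ with $y_S(f_S)\le\lambda-2\eta$.

\emph{Inequalities valid on $C$.} For $\pi:[n]\to V$, let $G_\pi$ be the graph on $[n]$ in which $i,j$ are adjacent when $\pi(i),\pi(j)$ are adjacent in $G$. Put $f_\pi:=f_{p,G_\pi}$. As $\omega(G_\pi)\le r$, Lemma \ref{lemclique} and (\ref{twosided}) give
$$0\le y(f_\pi)-\lambda\le M_0:=(1+2a)(\op_r-\up_r)\qquad(y\in C).$$
So the matrix $M(S,\pi):=(y_S(f_\pi)-\lambda)/M_0$ has entries in $[0,1]$. If $C$ has semidefinite size $N$, then Lemma \ref{lemfact} gives $M(S,\pi)=\Tr(A_SB_\pi)$ with positive semidefinite factors of order $s\le N+1$.

\emph{Averaging the inequalities.} We compare $\tilde f_S:=\oE_\pi D(\pi_S)f_\pi\in\mathcal F$ with $f_S$. For $T\subseteq[n]$ with $1\le|T|\le d$, consider the number
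$$\oE_\pi\, D(\pi_S)\,\mathbf 1[T\text{ is a clique of }G_\pi].$$
It equals $1$ if $|T|=1$. If $T\subseteq S$, it is within $\delta$ of $1$, because $d\le r$. In the remaining case, pick $i\in T\setminus S$. For $T$ to be a clique, $\pi(i)$ must be non-isolated, and $\pi(i)$ is independent of $\pi_S$. Hence the number has absolute value at most $\delta$. Since $j!\sum_{|T|=j}x^T\le1$ on $\Delta_n$, formula (\ref{cliqueform}) gives $|\tilde f_S-f_S|\le\delta\sum_j|c_j|$ on $\Delta_n$. By (\ref{twosided}), $y_S(\tilde f_S-f_S)\le\eta$. Therefore, for every $S$,
\begin{equation}\label{negative}
\oE_\pi D(\pi_S)M(S,\pi)=\frac{y_S(\tilde f_S)-\lambda}{M_0}\le-\frac{\eta}{M_0}.
\end{equation}

Now apply Proposition \ref{proplift} with $\eta/(4M_0)$ in the role of $\delta$. Together with (\ref{negative}), it gives
$$c_0\,(N+1)\Big(\frac{\log(2N+2)}{n}\Big)^{r+1}\ge\frac{\eta}{2M_0}.$$
Either $N>n^{r+1}$ or $\log(2N+2)=O(\log n)$, and in both cases the first bound in (\ref{size}) follows.

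If $C$ has linear size $N$, then $M$ is a sum of at most $N+1$ matrices that have entries in $[0,1]$ and factorizations of order $1$. Applying Proposition \ref{proplift} to each of them and adding, we get $c_0(N+1)((\log2)/n)^{r+1}\ge\eta/(2M_0)$. This is the second bound.
\end{proof}

We next compute $\eps_{d,r}$, and show that it is also the sharp constant for the difference studied in \cite{Sun13}. For $J\subseteq[r]$ with $|J|=d$, Lagrange interpolation gives
$$p(0)=\sum_{k\in J}\lambda^J_k\,p(1/k)\quad(p\in\cP_d),\qquad\text{where }\ \lambda^J_k:=\prod_{l\in J\setminus\{k\}}\frac{k}{k-l}.$$
Let $\eps(J)$ be the sum of the absolute values of the negative weights $\lambda_k^J$.

\begin{theorem}\label{thmgap}
For $r\ge d\ge2$ one has $\eps_{d,r}=\min\{\eps(J): r\in J\subseteq[r],\ |J|=d\}$. Every $f\in\cH_{n,d}$ satisfies
$$f_{\Delta(n,r)}-f_{\min}^{(r-d)}\le\eps_{d,r}(\of-\uf),$$
and equality holds for some $f\in\cH_{r,d}$ with $\of>\uf$.
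\end{theorem}

\begin{proof}
The constant $\eps_{d,r}$ is the value of the linear program
$$\max\{-p(0): p\in\cP_d,\ 0\le p(1/k)\le1\text{ for }k\in[r]\}.$$
Its dual minimizes the total negative weight of a formula $p(0)=\sum_{k\in[r]}\lambda_kp(1/k)$ valid on $\cP_d$. A basic optimal solution has at most $d$ nonzero weights, so it equals $\lambda^J$ for some $J$.

Let $k_0:=\max J$ and let $p^*$ be primal optimal. The weights $\lambda^J_k$ alternate in sign, and $\lambda^J_{k_0}>1$. By complementary slackness, $p^*$ takes the values $0,1,0,\dots$ at the nodes $1/k$ $(k\in J)$, starting from $1/k_0$. Hence $p^*-\frac12$ has $d-1$ roots to the right of $1/k_0$, and so $p^*(t)<0$ for $t<1/k_0$. Feasibility of $p^*$ now forces $k_0=r$. This proves the formula.

Since $\lambda^J_r>1$, every $p$ with $\up_r=0$ satisfies $p(1/r)-p(0)\le\eps(J)\,\op_r$. After a shift this applies to $p_{f,\alpha}$, and Lemma \ref{lemsample}(i) gives the stated inequality.

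Finally, let $f$ be the clique form of $p^*$ for the complete graph on $[r]$. Then $\uf=0$ and $\of=1$. For $\alpha=(1,\dots,1)$, the polynomials $p_{f,\alpha}$ and $p^*$ agree at $1,\frac12,\dots,\frac1r$, so they are equal. Thus $f_{\min}^{(r-d)}\le p^*(0)=-\eps_{d,r}$.
\end{proof}

\begin{example}
The choice $J=\{1,\dots,d-1,r\}$ shows that $\eps_{d,r}=O(1/r)$ for fixed $d$. For quartic forms and $r\ge6$, the choice $J=\{1,2,5,r\}$ gives
$$\eps_{4,r}\le\frac{125}{12(r-5)}+\frac1{4(r-1)}\sim\frac{32}{3r}.$$
The corresponding constant in \cite[Section 5]{Sun13} is asymptotic to $53760/r$.
\end{example}

\section{The construction of the graphs}\label{secgraph}

In this section we prove Proposition \ref{propgraph}. The vertices will be idempotent matrices over a finite field, two of them being adjacent when they are nearly orthogonal. As for the orthogonality graphs of \cite{AK97} and in the fractional Haemers bound \cite{BC19}, a rank argument bounds the clique number. The ambient space has no room for $K$ nearly orthogonal idempotents. We imitate them by a signed combination of configurations for which it does have room.

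Fix $K>r\ge2$ and put
$$k:=Kr^K+(r+1)^22^K,\qquad m:=rk+Kr^K+2^K,\qquad \kappa:=k+2^{K-1}.$$
All constants implicit in $O(\cdot)$ in this section depend only on $r$ and $K$.

\subsubsection*{A signed combination of diagrams}
A \emph{diagram} is a multiset $\tau=\{B_1,\dots,B_m\}$ of subsets of $[K]$ such that every subset of $[K]$ occurs at least once, and every $j\in[K]$ lies in exactly $\kappa$ members. For $T\subseteq[K]$, let $\tau|_T$ be the multiset $\{B_1\cap T,\dots,B_m\cap T\}$.

For $|T|\le r$, we define a multiset $\theta_T$ of $m$ subsets of $T$. It consists of the $2^K$ sets $B\cap T$ $(B\subseteq[K])$, of $k$ further copies of each singleton in $T$, and of as many further empty sets as are needed. Note that $\theta_T|_U=\theta_U$ for $U\subseteq T$.

\begin{lemma}\label{lemdiag}
There are a set $\cT$ of diagrams and integers $\xi_\tau$ $(\tau\in\cT)$ with the following property. For all $T,T'\subseteq[K]$ of size at most $r$, there is $\tau^*\in\cT$ with $\tau^*|_T=\theta_T$ and $\tau^*|_{T'}=\theta_{T'}$, and
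$$\sum_{\tau\in\cT}\xi_\tau\Psi(\tau)=\Psi(\tau^*)$$
for every function $\Psi$ on $\cT$ that depends only on the pair $(\tau|_T,\tau|_{T'})$.
\end{lemma}

\begin{proof}
Introduce an indeterminate $x_B$ for each nonempty $B\subseteq[K]$, and set $x_\emptyset:=1$. We encode a diagram by the monomial $x^\tau:=\prod_ux_{B_u}$. For the $r^K$ colorings $\psi:[K]\to[r]$, put
$$Y_\psi:=\prod_{l\in[r]}x_{\psi^{-1}(l)},\qquad\text{and let}\qquad X:=\prod_{j\in[K]}x_{\{j\}},\qquad Z:=\prod_{B\subseteq[K]}x_B.$$
Treat $X$ and the $Y_\psi$ as independent variables for a moment. Division with remainder in $X$ gives
\begin{equation}\label{division}
X^k=Q\prod_\psi(X-Y_\psi)+R,
\end{equation}
where $R$ has integer coefficients, is homogeneous of degree $k$, and has degree less than $r^K$ in $X$.

Now expand $ZR$ in the $x_B$. The factor $X$ encodes a partition of $[K]$ into $K$ parts, and each $Y_\psi$ encodes a partition into at most $r$ parts. So each monomial of $ZR$ has degree at most $2^K-1+rk+Kr^K<m$, and it covers each $j\in[K]$ exactly $\kappa$ times. After padding with empty sets, it encodes a diagram. We define $\cT$ and $\xi_\tau$ by $ZR=\sum_{\tau\in\cT}\xi_\tau x^\tau$.

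Given $T,T'$, substitute $x_B\mapsto x'_{B\cap T}\,x''_{B\cap T'}$, with new indeterminates and $x'_\emptyset=x''_\emptyset=1$. The image of $x^\tau$ encodes exactly the pair $(\tau|_T,\tau|_{T'})$, and the image of $ZX^k$ encodes $(\theta_T,\theta_{T'})$. Since $|T|,|T'|\le r$, some coloring $\psi$ is injective on $T$ and injective on $T'$. For this $\psi$, the monomials $X$ and $Y_\psi$ have the same image. By (\ref{division}), $ZR$ and $ZX^k$ then have the same image. Thus the sum of the $\xi_\tau$ over all diagrams with a given pair $(\tau|_T,\tau|_{T'})$ is $1$ for the pair $(\theta_T,\theta_{T'})$, and $0$ for every other pair.
\end{proof}

\subsubsection*{The graph}
Let $q$ be a large prime, and let $V$ be the set of idempotent $m\times m$ matrices of rank $\kappa$ over $\oF_q$. In the graph $G$, the vertices $z,z'$ are adjacent if both $zz'$ and $z'z$ have rank at most $2^K$. There are no loops, since $\kappa>2^K$.

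Suppose that $z_0,\dots,z_r$ form a clique. The block matrix $(z_iz_j)_{i,j}$ is a block column times a block row, so it has rank at most $m$. Its diagonal blocks have rank $\kappa$, and its other blocks have rank at most $2^K$. So its rank is at least $(r+1)\kappa-r(r+1)2^K>m$, a contradiction. Hence $\omega(G)\le r$.

For a diagram $\tau=\{B_1,\dots,B_m\}$ and $j\in[K]$, let $P_j$ be the diagonal matrix whose $u$-th diagonal entry is $1$ if $j\in B_u$, and $0$ otherwise. Let $\mu_\tau$ denote expectation with respect to the random tuple
$$z=(\gamma P_1\gamma^{-1},\dots,\gamma P_K\gamma^{-1})\in V^K,\qquad \gamma\text{ uniform in }\Gamma:=\mathrm{GL}_m(\oF_q).$$
The distribution of $z_T:=(z_j)_{j\in T}$ depends only on $\tau|_T$. When $\tau|_T=\theta_T$, we denote the corresponding expectation by $\mu^T$. In that case $P_iP_j$ has rank $2^{K-2}$ for distinct $i,j\in T$, so $\mu^T(\chi_T)=1$. By Lemma \ref{lemdiag}, the functional $\nu_0:=\sum_{\tau\in\cT}\xi_\tau\mu_\tau$ therefore satisfies
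\begin{equation}\label{nuzero}
\nu_0(1)=1,\qquad\nu_0(\chi_T)=1\quad(|T|\le r).
\end{equation}

\subsubsection*{Approximate conditional independence}
Fix a diagram $\tau$, and let $E_T$ be the conditional expectation given $z_T$. It is an orthogonal projection in $L^2(\Gamma)$. The next lemma says that $z_T$ and $z_{T'}$ are nearly uncorrelated given $z_{T\cap T'}$. Its proof uses quasirandomness in the sense of Gowers \cite{Gow08}.

\begin{lemma}\label{lemmix}
There are numbers $\eta_q$, tending to $0$ as $q\to\infty$, such that $\|E_TE_{T'}-E_{T\cap T'}\|\le\eta_q$ for all diagrams and all $T,T'\subseteq[K]$.
\end{lemma}

\begin{proof}
Let $H_T\subseteq\Gamma$ be the centralizer of the matrices $P_j$ $(j\in T)$. It consists of the invertible matrices whose $(u,v)$ entry vanishes unless $B_u\cap T=B_v\cap T$; we call the entries with $B_u\cap T=B_v\cap T$ \emph{free}. The projection $E_T$ is the average of the right translations by elements of $H_T$. The group $H:=H_{T\cap T'}$ is a product of general linear groups, and it contains $H_T$ and $H_{T'}$. Decompose the complexification of $L^2(\Gamma)$ into irreducible representations of $H$. On the trivial ones, all three projections are the identity. On a nontrivial one, say $\rho$, we have $E_{T\cap T'}=0$, and we must bound $\|E_TE_{T'}\|$.

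\emph{The dimension of $\rho$.} The group $H$ is generated by the invertible diagonal matrices, which lie in $H_T$, and by the elementary matrices $L_{uv}(t):=I+te_ue_v^{\mathsf T}$ $(u\ne v)$ that it contains. If $\rho$ is trivial on all these elementary matrices, then a vector fixed by $H_T$ is fixed by $H$. So $E_T=0$ on $\rho$, and we are done. Otherwise, some $\rho(L_{uv}(1))$ has a primitive $q$-th root of unity as an eigenvalue. For $t\ne0$, the matrix $L_{uv}(1)$ is conjugate to its power $L_{uv}(t)$ by a diagonal matrix. Hence all primitive $q$-th roots of unity are eigenvalues, and $\dim\rho\ge q-1$.

\emph{Generating $H$.} Suppose that $L_{uv}(1)\in H$. As every subset occurs in $\tau$, there is an index $w$ with $B_w=(B_u\cap T)\cup(B_v\cap T')$. Since $B_u$ and $B_v$ agree on $T\cap T'$, we have $B_w\cap T=B_u\cap T$ and $B_w\cap T'=B_v\cap T'$. If $w\in\{u,v\}$, then $L_{uv}(t)$ lies in $H_T$ or in $H_{T'}$. Otherwise it is the commutator of $L_{uw}(t)\in H_T$ and $L_{wv}(1)\in H_{T'}$. By Gaussian elimination, the product map
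$$\Phi:(H_T\times H_{T'})^\ell\to H$$
is therefore onto for some $\ell$ depending only on $m$. This argument works over every field.

\emph{The distribution of a random product.} In the free entries, $\Phi$ is a polynomial map of degree at most $2\ell$, with integer coefficients that do not depend on the field. Let $h$ be the number of free entries of $H$. Over $\oR$, the image of $\Phi$ is a nonempty open subset of $\oR^h$. By Sard's theorem, some $h\times h$ minor $J$ of its Jacobian matrix is a nonzero integer polynomial. For large $q$, it stays nonzero modulo $q$.

By the Schwartz--Zippel lemma, the domain of $\Phi$ over $\oF_q$ fills a fraction $1-O(1/q)$ of its ambient affine space, and $J$ vanishes on a fraction $O(1/q)$ of this domain. Fix all variables except the $h$ variables that index the columns of $J$. By B\'ezout's inequality, each element of $H$ then has at most $(2\ell)^h$ preimages with $J\ne0$, since these are isolated solutions of a square system. So the distribution of $\Phi$ at a uniform input is a sum $\zeta'+\zeta''$ of nonnegative measures, where $\zeta'(\gamma)=O(q^{-h})$ for all $\gamma\in H$, and $\zeta''$ has total mass $O(1/q)$.

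Since $|H|\le q^h$, Plancherel's formula gives
$$\dim\rho\cdot\Big\|\sum_{\gamma\in H}\zeta'(\gamma)\rho(\gamma)\Big\|^2\le|H|\sum_{\gamma\in H}\zeta'(\gamma)^2=O(1).$$
On $\rho$, the operator $(E_TE_{T'})^\ell=\sum_\gamma(\zeta'+\zeta'')(\gamma)\rho(\gamma)$ thus has norm $O(q^{-1/2})$. It remains to note that
$$\|E_TE_{T'}\|^{2\ell}=\|(E_TE_{T'}E_T)^\ell\|\le\|(E_TE_{T'})^\ell\|.$$
The bound is uniform, as the number of triples $(\tau,T,T')$ is finite and independent of $q$.
\end{proof}

\subsubsection*{Positivity}
We now show that a small perturbation makes $\nu_0$ $r$-positive. We use an approximate orthogonal decomposition of the kind familiar from high-dimensional expanders \cite{GLL22}.

\begin{proof}[Proof of Proposition \ref{propgraph}]
Fix a vertex $o\in V$. For a function $g$ on $V^K$ and $U\subseteq[K]$, let $g^{[U]}$ be obtained from $g$ by setting all arguments outside $U$ equal to $o$. The functional
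$$\nu_1(g):=\frac1{2^K|\cT|}\sum_{\tau\in\cT}\sum_{U\subseteq[K]}\mu_\tau(g^{[U]})$$
is the expectation for a probability distribution on $V^K$.

Let $g$ have degree at most $r$, and put $g_T:=\sum_{U\subseteq T}(-1)^{|T\setminus U|}g^{[U]}$. Then $g_T$ depends only on $z_T$, it vanishes for $|T|>r$, and $g=\sum_{|T|\le r}g_T$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{junk}
\mu_\tau(g_T^2)=O(1)\,\nu_1(g^2)\qquad(\tau\in\cT).
\end{equation}
Below, $\approx$ means equality up to an error $O(\eta_q)\,\nu_1(g^2)$.

Fix $T,T'$ of size at most $r$. By Lemma \ref{lemmix} and (\ref{junk}), for every $\tau\in\cT$,
$$\mu_\tau(g_Tg_{T'})\approx\mu_\tau(E_{T\cap T'}g_T\cdot E_{T\cap T'}g_{T'}).$$
The right side is determined by the distribution of $z_T$ and that of $z_{T'}$, hence by $(\tau|_T,\tau|_{T'})$. Lemma \ref{lemdiag} therefore gives
\begin{equation}\label{glue}
\nu_0(g_Tg_{T'})\approx\mu_{\tau^*}(E_{T\cap T'}g_T\cdot E_{T\cap T'}g_{T'}),
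\end{equation}
where the conditional expectations now refer to $\tau^*$.

Define the self-adjoint operators $\hat E_U:=\sum_{W\subseteq U}(-1)^{|U\setminus W|}E_W$, so that $E_{T\cap T'}=\sum_{U\subseteq T\cap T'}\hat E_U$. By Lemma \ref{lemmix}, the product $\hat E_U\hat E_{U'}$ is within $O(\eta_q)$ of
$$\sum_{W\subseteq U}\ \sum_{W'\subseteq U'}(-1)^{|U\setminus W|+|U'\setminus W'|}E_{W\cap W'}.$$
This sum vanishes if $U\ne U'$. Indeed, if $j\in U\setminus U'$, say, then the terms for $W$ and $W\triangle\{j\}$ cancel.

For $U\subseteq T$, the function $g_{T,U}:=\hat E_Ug_T$ depends only on $z_U$. It is determined by $g_T$, $U$ and $\mu^T$, so it does not depend on $T'$. Hence (\ref{glue}) becomes
$$\nu_0(g_Tg_{T'})\approx\sum_{U\subseteq T\cap T'}\mu^U(g_{T,U}\,g_{T',U}).$$
Summing over $T$ and $T'$, we obtain
$$\nu_0(g^2)\approx\sum_{|U|\le r}\mu^U\bigg(\Big(\sum_{T\supseteq U,\ |T|\le r}g_{T,U}\Big)^2\bigg)\ge0.$$
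For $q$ large enough, it follows that $\nu_0(g^2)\ge-\delta\,\nu_1(g^2)$ for all $g$ of degree at most $r$. Then $\nu:=(1-\delta)\nu_0+\delta\nu_1$ is $r$-positive. By (\ref{nuzero}), $1-\delta\le\nu(\chi_T)\le1$ for $|T|\le r$.
\end{proof}

\section{From positive functionals to size bounds}\label{seclift}

It remains to prove Proposition \ref{proplift}. We follow the plan of \cite{LRS15}: replace $B_\pi$ by the square of a matrix function of low degree, and then restrict that function to a random set $S$. The exact exponent comes from the rescaling (\ref{normal}), which gives the three bounds that we need at the cost of a single factor $s$.

\begin{proof}[Proof of Proposition \ref{proplift}]
Constants implicit in $O(\cdot)$ depend only on $D$, $K$, $r$ and $\delta$. Put $L:=\max|D|+\delta$ and $w(S):=\oE_\pi M(S,\pi)\in[0,1]$. Call $S$ \emph{bad} if $\oE_\pi D(\pi_S)M(S,\pi)<-2\delta w(S)$. For $0<\theta\le1$, let $\mathcal I_\theta$ be the family of bad sets with $w(S)\ge\theta$, and let $\rho_\theta:=|\mathcal I_\theta|/\binom nK$. Every $S$ satisfies $\oE_\pi D(\pi_S)M(S,\pi)\ge-Lw(S)$. Hence
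$$\oE_{S,\pi}D(\pi_S)M(S,\pi)\ge-2\delta\,\oE_Sw(S)-L\int_0^1\rho_\theta\,d\theta.$$
As $\int_0^1\log^{r+1}(2s/\theta)\,d\theta=O(\log^{r+1}2s)$, it suffices to show that
\begin{equation}\label{density}
\rho_\theta=O\bigg(s\Big(\frac{\log(2s/\theta)}{n}\Big)^{r+1}\bigg).
\end{equation}
Fix $\theta$ with $\mathcal I:=\mathcal I_\theta$ nonempty.

\emph{Rescaling.} The range of $\bar B:=\oE_\pi B_\pi$ contains the range of every $B_\pi$. After compressing all matrices to it, which does not increase $s$, we may assume that $\bar B\succ0$. For $S\in\mathcal I$, replace $A_S$ by $A_S/w(S)$. Then
\begin{equation}\label{rows}
\Tr(A_S\bar B)=1,\qquad\Tr(A_SB_\pi)\le1/\theta,\qquad\oE_\pi\big(D(\pi_S)+\delta\big)\Tr(A_SB_\pi)\le-\delta.
\end{equation}
The first relation implies $A_S\preceq\bar B^{-1}$. Put $\bar A:=\oE_{S\in\mathcal I}A_S$ and $W:=\bar A+\bar B^{-1}/s$. Then $\bar A\preceq W$, $A_S\preceq sW$ and $\Tr(W\bar B)\le2$. We replace $A_S$ by $W^{-1/2}A_SW^{-1/2}$ and $B_\pi$ by $W^{1/2}B_\pi W^{1/2}$. This preserves (\ref{rows}) and gives
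\begin{equation}\label{normal}
\oE_{S\in\mathcal I}A_S\preceq I,\qquad A_S\preceq sI\quad(S\in\mathcal I),\qquad\oE_\pi\Tr B_\pi\le2.
\end{equation}

\emph{A square of low degree.} Consider the symmetric matrix
$$Q(\pi):=\oE_{S\in\mathcal I}\big(D(\pi_S)+\delta\big)A_S.$$
By (\ref{normal}), its eigenvalues lie in $[-L,L]$. Let $\mathcal E$ be the event that $Q(\pi)$ has an eigenvalue at most $-\delta/4$. Outside $\mathcal E$ we have $\Tr(Q(\pi)B_\pi)\ge-\frac\delta4\Tr B_\pi$, and on $\mathcal E$ we have $\Tr(Q(\pi)B_\pi)\ge-L/\theta$. By (\ref{rows}) and (\ref{normal}),
$$-\delta\ge\oE_\pi\Tr(Q(\pi)B_\pi)\ge-\frac\delta2-\frac L\theta\Pr(\mathcal E),\qquad\text{so}\qquad\Pr(\mathcal E)\ge\frac{\delta\theta}{2L}.$$
The function $(t+\delta/8)(L-t)^{2\ell}$ is at most $-\frac\delta8(L+\delta/4)^{2\ell}$ for $t\le-\delta/4$, and at most $2L(L+\delta/8)^{2\ell}$ on all of $[-L,L]$. Hence $R(\pi):=(LI-Q(\pi))^\ell$ satisfies
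$$\oE_\pi\Tr\Big(\big(Q+\tfrac\delta8I\big)R^2\Big)\le-\frac{\delta^2\theta}{16L}\Big(L+\frac\delta4\Big)^{2\ell}+2Ls\Big(L+\frac\delta8\Big)^{2\ell}.$$
The right side is negative for some positive integer $\ell=O(\log(2s/\theta))$. Write $\|\cdot\|$ for the Frobenius norm. After multiplying $R$ by a constant, we have
\begin{equation}\label{witness}
\oE_\pi\|R\|^2=1,\qquad\oE_{S\in\mathcal I}\,\oE_\pi\big(D(\pi_S)+\delta\big)\|A_S^{1/2}R\|^2=\oE_\pi\Tr(QR^2)\le-\frac\delta8.
\end{equation}

\emph{Restriction to $S$.} The entries of $R$ have degree at most $K\ell$ as functions of $\pi\in V^n$. Expand them in a product orthonormal basis of $L^2(V^n)$, built from an orthonormal basis of $L^2(V)$ that contains the constant $1$. Group the terms according to the set $U\subseteq[n]$ of their nonconstant factors. This gives an orthogonal decomposition $R=\sum_{|U|\le K\ell}R_U$, in which $R_U$ depends only on the values of $\pi$ on $U$. For $S\in\mathcal I$, put
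$$X_S:=A_S^{1/2}\sum_{|U\cap S|\le r}R_U,\qquad Y_S:=A_S^{1/2}\sum_{|U\cap S|>r}R_U.$$
When $\pi$ is fixed outside $S$, each entry of $X_S$ has degree at most $r$ in $\pi_S$. So $r$-positivity gives $\oE_\pi D(\pi_S)\|X_S\|^2\ge0$. Also, for every $\pi$,
\begin{align*}
\big(D(\pi_S)+\delta\big)\|X_S+Y_S\|^2&\ge\big(D(\pi_S)+\delta\big)\|X_S\|^2-2L\|X_S\|\,\|Y_S\|-L\|Y_S\|^2\\
&\ge D(\pi_S)\|X_S\|^2-(L+L^2/\delta)\|Y_S\|^2.
\end{align*}
Together with (\ref{witness}), this shows that
\begin{equation}\label{highlow}
\oE_{S\in\mathcal I}\,\oE_\pi\|Y_S\|^2\ge\frac{\delta}{8(L+L^2/\delta)}.
\end{equation}

On the other hand, a uniformly random $K$-element set contains $r+1$ given elements with probability at most $(K/n)^{r+1}$. For $|U|\le K\ell$, a union bound thus gives
$$\Pr_{S\in\mathcal I}(|U\cap S|>r)\le\frac1{\rho_\theta}\Big(\frac{K^2\ell}n\Big)^{r+1}.$$
Using $A_S\preceq sI$ and orthogonality, we get
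$$\oE_{S\in\mathcal I}\,\oE_\pi\|Y_S\|^2\le s\sum_U\oE_\pi\|R_U\|^2\,\Pr_{S\in\mathcal I}(|U\cap S|>r)\le\frac s{\rho_\theta}\Big(\frac{K^2\ell}{n}\Big)^{r+1}.$$
Comparing this with (\ref{highlow}) proves (\ref{density}).
\end{proof}

\begin{remark}
Our size bounds concern the worst case, with the degree and the accuracy fixed and $n\to\infty$. They are consistent with the faster convergence of semidefinite hierarchies in fixed dimension, and the constant $c$ that the proof yields is very small. The logarithm in (\ref{size}) comes only from the power $\ell$ in the last proof. We do not know whether it can be removed for semidefinite programs, as it can for linear programs.
\end{remark}

\begin{thebibliography}{99}

\bibitem{AK97} N. Alon and M. Krivelevich. Constructive bounds for a Ramsey-type problem. \emph{Graphs Combin.} 13, 1997.

\bibitem{B26} A. T. Blomenhofer, S. Gribling, D. Henrion, M. Korda, P. Kumar, V. Magron, L. Slot, L. F. Vargas and J. Vera. Optimal degree bounds for sum-of-squares representations. arXiv:2610.24638, 2026.

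\bibitem{Bol76} B. Bollob\'as. On complete subgraphs of different orders. \emph{Math. Proc. Cambridge Philos. Soc.} 79, 1976.

\bibitem{BK02} I. M. Bomze and E. de Klerk. Solving standard quadratic optimization problems via linear, semidefinite and copositive programming. \emph{J. Global Optim.} 24, 2002.

\bibitem{BC19} B. Bukh and C. Cox. On a fractional version of Haemers' bound. \emph{IEEE Trans. Inform. Theory} 65, 2019.

\bibitem{CLRS16} S. O. Chan, J. R. Lee, P. Raghavendra and D. Steurer. Approximate constraint satisfaction requires large LP relaxations. \emph{J. ACM} 63, 2016.

\bibitem{GPT13} J. Gouveia, P. A. Parrilo and R. R. Thomas. Lifts of convex sets and cone factorizations. \emph{Math. Oper. Res.} 38, 2013.

\bibitem{Gow08} W. T. Gowers. Quasirandom groups. \emph{Combin. Probab. Comput.} 17, 2008.

\bibitem{GLL22} T. Gur, N. Lifshitz and S. Liu. Hypercontractivity on high dimensional expanders. \emph{Proc. STOC}, 2022.

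\bibitem{KLP06} E. de Klerk, M. Laurent and P. A. Parrilo. A PTAS for the minimization of polynomials of fixed degree over the simplex. \emph{Theoret. Comput. Sci.} 361, 2006.

\bibitem{KLS13} E. de Klerk, M. Laurent and Z. Sun. An alternative proof of a PTAS for fixed-degree polynomial optimization over the simplex. arXiv:1311.0173, 2013.

\bibitem{KLS14} E. de Klerk, M. Laurent and Z. Sun. An error analysis for polynomial optimization over the simplex based on the multivariate hypergeometric distribution. arXiv:1407.2108, 2014.

\bibitem{KL26} P. K. Kothari and A. D. Lin. Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300, 2026.

\bibitem{Las01} J. B. Lasserre. Global optimization with polynomials and the problem of moments. \emph{SIAM J. Optim.} 11, 2001.

\bibitem{LRS15} J. R. Lee, P. Raghavendra and D. Steurer. Lower bounds on the size of semidefinite programming relaxations. \emph{Proc. STOC}, 2015. arXiv:1411.6317.

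\bibitem{MS65} T. S. Motzkin and E. G. Straus. Maxima for graphs and a new proof of a theorem of Tur\'an. \emph{Canad. J. Math.} 17, 1965.

\bibitem{Par00} P. A. Parrilo. \emph{Structured semidefinite programs and semialgebraic geometry methods in robustness and optimization}. PhD thesis, California Institute of Technology, 2000.

\bibitem{PR01} V. Powers and B. Reznick. A new bound for P\'olya's theorem with applications to polynomials positive on polyhedra. \emph{J. Pure Appl. Algebra} 164, 2001.

\bibitem{Slo22} L. Slot. Sum-of-squares hierarchies for polynomial optimization and the Christoffel--Darboux kernel. \emph{SIAM J. Optim.} 32, 2022.

\bibitem{Sun13} Z. Sun. A refined error analysis for fixed-degree polynomial optimization over the simplex. arXiv:1312.5873, 2013.

\bibitem{Yan91} M. Yannakakis. Expressing combinatorial optimization problems by linear programs. \emph{J. Comput. System Sci.} 43, 1991.

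\bibitem{Yil12} E. A. Yildirim. On the accuracy of uniform polyhedral approximations of the copositive cone. \emph{Optim. Methods Softw.} 27, 2012.

\bibitem{Zha12} M. Zhandry. How to construct quantum random functions. \emph{Proc. FOCS}, 2012.

\end{thebibliography}

\end{document}
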